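# On the limits of the line search technique for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaipranop and Saejung solve bilevel equilibrium problems by an extragradient algorithm, which needs the Lipschitz-type constants $L_1,L_2$, and by line search algorithms, which need joint weak continuity instead. We determine how far the line search algorithms extend to the problems covered by the first algorithm, assuming that the lower-level bifunction is bounded on bounded sets. Let $\rho$ be the Armijo parameter and $\gamma$ the backtracking factor. For every $L_1$ and $\gamma$, the critical step size is $(1-\rho/2)/L_2$. Below it the algorithms converge strongly, and above it they can converge to a point that is not an equilibrium. For monotone bifunctions and $\gamma\le 1/3$, the exact denominator is $\min\{L_2,2\sqrt{L_1L_2}(1-\gamma+\gamma^2)\}$. For bifunctions with a single-valued diagonal subdifferential, the best denominator valid for all $\gamma$ is $\min\{L_2,L_1+2\sqrt{L_1L_2}\}$. A relaxed acceptance test removes these restrictions on the step size.

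**MSC:** 47J25; 65K15; 90C33

**Keywords:** Bilevel equilibrium problems; Halpern-type sequence; Armijo line search; Lipschitz-type condition; Sharp step size

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f,g:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. Write
$$\mathrm{EP}(g,C):=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\}.$$
The *bilevel equilibrium problem* asks for a point of $\mathrm{EP}(f,\mathrm{EP}(g,C))$.

Jaipranop and Saejung [6], improving results of Yuying et al. [12] and Vuong et al. [10], proved strong convergence of two kinds of algorithms for this problem. The Halpern–Korpelevič algorithm applies when $g$ is Lipschitz-type continuous with constants $L_1,L_2$ and weakly upper semicontinuous in its first variable. Its step sizes must stay below $\min\{1/(2L_1),1/(2L_2)\}$. The second kind uses the line search of [7, 9], so that $L_1$ and $L_2$ need not be known. Its convergence is proved, however, under a different hypothesis, the joint weak continuity of $g$.

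This raises the question whether the line search solves the problems covered by the first algorithm. We show that it removes the dependence on $L_1$ but not the dependence on $L_2$. The critical step size is $(1-\rho/2)/\kappa$, where $\kappa$ is given in the following table. The convergence statements assume that $g$ is bounded on bounded sets, which is automatic in finite dimensions.

| Additional property of $g$ | $\kappa$ | Sharpness |
|---|---|---|
| None | $L_2$ | for each $\gamma\in(0,1)$ |
| Monotone | $\min\{L_2,\,2\sqrt{L_1L_2}(1-\gamma+\gamma^2)\}$ | for each $\gamma\le1/3$ |
| Single-valued diagonal subdifferential | $\min\{L_2,\,L_1+2\sqrt{L_1L_2}\}$ | among constants valid for all $\gamma$ |

Joint weak continuity has been avoided before, by assuming uniform continuity on bounded sets [4] or by using other projection algorithms [3]. Self-adaptive step sizes give another way to handle unknown constants; see, for example, [8]. Our question concerns the line search of [6, 9, 10, 12] itself. The examples rest on jamming at a discontinuity, a classical phenomenon in nonsmooth optimization [11]. What we determine is how much of it the Lipschitz-type condition permits.

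## 2 Preliminaries

We write $t_+:=\max\{t,0\}$ and $t_-:=(-t)_+$. The set of weak cluster points of $\{x_n\}$ is denoted by $\omega_w\{x_n\}$. Put $\Omega:=\mathrm{EP}(g,C)$, and let $S_g(x):=\partial g(x,\cdot)(x)$ be the *diagonal subdifferential*. We call $g$ *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in\mathcal H$.

We use the following conditions, keeping the labels of [6] for the first five.

- (A1) $g(y,p)\le0$ for all $y\in C$ and $p\in\Omega$.
- (A3) $g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2$ for all $x,y,z\in\mathcal H$, where $L_1,L_2>0$.
- (A4) $g(x_n,y_n)\to g(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$.
- (A5) Each $g(x,\cdot)$ is convex and lower semicontinuous.
- (A6) $\limsup_n g(x_n,y)\le g(x,y)$ whenever $x_n\rightharpoonup x$ and $y\in\mathcal H$.
- (B) $g$ is bounded on bounded subsets of $\mathcal H\times\mathcal H$.

Under (A5), each $g(x,\cdot)$ is continuous and subdifferentiable, and it is Gâteaux differentiable at $x$ if $S_g(x)$ is a singleton [1].

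*Remark 1* Condition (A4) implies (B), by weak sequential compactness. If $\dim\mathcal H<\infty$, then (A5) and (A6) also imply (B). Indeed, $y\mapsto\max_{\|x\|\le r}g(x,y)$ is finite and convex, hence continuous, and $g(x,y)\ge-g(x,2x-y)$.

**Lemma 2** ([6, Lemmas 6 and 7]) *Let $g$ satisfy* (A5).

(i) *If* (A1) *and* (A6) *hold, then $\Omega$ is closed and convex.*

(ii) *If $x\in C$, $\lambda>0$, and $y=\operatorname{argmin}\{\lambda g(x,w)+\frac12\|w-x\|^2:w\in C\}$, then*
$$\langle x-y,w-y\rangle\le\lambda\bigl(g(x,w)-g(x,y)\bigr)\quad\text{for all }w\in C.$$
*In particular, $\|x-y\|^2\le-\lambda g(x,y)$.*

We need the following special case of the convergence criterion for Halpern-type sequences.

**Theorem 3** ([5]; see [6, Remark 3 and Theorem 4]) *Let $F\subset C$ be nonempty, closed, and convex, and let $h:\mathcal H\to\mathcal H$ be a contraction. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Suppose that*
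$$x_{n+1}=P_C\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr),\qquad\|v_n-p\|\le\|x_n-p\|$$
*for all $n\ge1$ and $p\in F$. Then $\{x_n\}$ is bounded. Suppose further that $\omega_w\{v_{n_k}\}\subset F$ for every subsequence along which $\|v_{n_k}-p\|-\|x_{n_k}-p\|\to0$ for some $p\in F$. Then $\{x_n\}$ converges strongly to the unique point $x^*=P_Fh(x^*)$.*

## 3 Main results

In this section $\Omega\ne\varnothing$, and $\rho\in(0,2)$ and $\gamma\in(0,1)$ are fixed. We set
$$\delta:=1-\frac\rho2,\qquad L_0:=\sqrt{L_1L_2},\qquad\chi:=\min_{m\ge1}\,(1-\gamma^m+\gamma^{2m}).$$
Note that $\chi\ge3/4$, and that $\chi=1-\gamma+\gamma^2$ when $\gamma\le1/2$.

**Assumption 1** The mapping $h:\mathcal H\to\mathcal H$ is a contraction, and

(i) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;

(ii) $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and $\{\xi_n\}\subset[\underline\xi,\overline\xi]\subset(0,2)$.

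The following are Algorithms 2 and 2a of [6].

**Algorithms A and B** Choose $x_1\in C$. Given $x_n$, compute
$$y_n:=\operatorname{argmin}\Bigl\{\lambda_ng(x_n,y)+\tfrac12\|y-x_n\|^2:y\in C\Bigr\}.$$
If $y_n=x_n$, put $v_n:=x_n$. Otherwise, let $z_n$ be the first of the *trial points* $z=x_n+\gamma^m(y_n-x_n)$, $m=1,2,\dots$, such that
$$g(z,x_n)-g(z,y_n)\ge\frac{\rho}{2\lambda_n}\|x_n-y_n\|^2.\tag{1}$$
Take $t_n\in\partial g(z_n,\cdot)(x_n)$, and put
$$\sigma_n:=g(z_n,x_n)/\|t_n\|^2,\qquad D_n:=\{w\in\mathcal H:\langle t_n,x_n-w\rangle\ge g(z_n,x_n)\}.$$
Set $v_n:=P_C(x_n-\xi_n\sigma_nt_n)$ in Algorithm A and $v_n:=P_{C\cap D_n}x_n$ in Algorithm B. Finally,
$$x_{n+1}:=P_C\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr).$$

### 3.1 Some estimates for the line search

In this subsection $g$ satisfies (A5) and (A6), and $x,y,\lambda$ are as in Lemma 2(ii) with $d:=\|x-y\|>0$. For $s\in\mathbb R$, write $z_s:=x+s(y-x)$. We say that $\theta\in(0,1)$ is *accepted* if
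$$g(z_\theta,x)-g(z_\theta,y)\ge\rho d^2/(2\lambda).$$
We first check that the algorithms are well defined without (A4).

**Lemma 4** *Every sufficiently small $\theta>0$ is accepted. If $\theta$ is accepted and $t\in\partial g(z_\theta,\cdot)(x)$, then*
$$\langle t,x-z_\theta\rangle\ge g(z_\theta,x)\ge\frac{\theta\rho}{2\lambda}d^2>0.$$

*Proof* By convexity, $0\le(1-\theta)g(z_\theta,x)+\theta g(z_\theta,y)$. Hence
$$-\frac{g(z_\theta,y)}{1-\theta}\le g(z_\theta,x)-g(z_\theta,y)\le\frac{g(z_\theta,x)}\theta.$$
By (A6) and Lemma 2(ii), the lower limit of the left side as $\theta\downarrow0$ is at least $d^2/\lambda$. This proves the first assertion. The second follows from the right inequality and the definition of a subgradient. □

Define
$$b(s,t):=\frac{g(z_s,z_t)}{d^2}+\frac{t-s}\lambda,\qquad K(\theta):=b(\theta,1)-b(\theta,0).$$
Then
$$\theta\text{ is accepted}\iff\lambda K(\theta)\le\delta.\tag{2}$$

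**Lemma 5** *Suppose that $g$ also satisfies* (A3), *and let $\theta\in(0,1)$.*

(i) $K(\theta)\le L_2+L_1\theta^2$.

(ii) *If $g$ is monotone and $\theta\le1-\sqrt{L_1/L_2}$, then $K(\theta)\le2L_0(1-\theta+\theta^2)$.*

(iii) *If $S_g$ is single-valued, then $K(\theta)\le(L_1+2L_0)(1+\theta^2)-2L_0\theta$.*

*Proof* The bifunction $b$ on $\mathbb R$ inherits (A5), (A6), and (A3) with the same constants. It is monotone if $g$ is. By Lemma 2(ii), the convex function $b(0,\cdot)$ attains its minimum over $[0,1]$ at $1$. It is therefore nonincreasing on $[0,1]$, and $b(0,1)\le0$.

(i) Apply (A3) to the triple $(\theta,0,1)$.

(ii) Put $\nu:=\sqrt{L_1/L_2}<1$, and let $t\in(0,1]$. Condition (A3) for the triple $(0,t,(1-\nu)t)$ gives
$$b\bigl(t,(1-\nu)t\bigr)\ge b\bigl(0,(1-\nu)t\bigr)-b(0,t)-L_1t^2-L_2\nu^2t^2\ge-2L_1t^2.$$
Since $b(t,\cdot)$ is convex and vanishes at $t$, for $s\le(1-\nu)t$ we obtain
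$$b(t,s)\ge\frac{t-s}{\nu t}\,b\bigl(t,(1-\nu)t\bigr)\ge-2L_0t(t-s).$$
Thus $b(\theta,0)\ge-2L_0\theta^2$. By monotonicity, $b(\theta,1)\le-b(1,\theta)\le2L_0(1-\theta)$. These two bounds prove (ii).

(iii) Let $\varphi(s)$ be the derivative of $b(s,\cdot)$ at $s$. Suppose that $s_k,t_k\to s$ with $s_k\ne t_k$, and let $r_1<s<r_2$. For large $k$, convexity places both $\varphi(s_k)$ and $b(s_k,t_k)/(t_k-s_k)$ in the interval
$$\Bigl[\frac{b(s_k,r_1)}{r_1-s_k},\ \frac{b(s_k,r_2)}{r_2-s_k}\Bigr].$$
Using (A6) and then letting $r_1,r_2\to s$, we see that both quantities tend to $\varphi(s)$. So $\varphi$ is continuous, and by compactness
$$b_0(s,t):=b(s,t)-\int_s^t\varphi=o(|t-s|)\tag{3}$$
as $|t-s|\to0$, uniformly for $s,t\in[0,1]$. The bifunction $b_0$ also satisfies (A3). With $V:=L_0+L_1$, we claim that
$$-V(t-s)^2\le b_0(s,t)\le L_0(t-s)^2\qquad(s,t\in[0,1]).\tag{4}$$

Put $q:=\sqrt{L_2}/(\sqrt{L_1}+\sqrt{L_2})$ and $r:=s+q(t-s)$. Then
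$$L_1(r-s)^2+L_2(t-r)^2=2L_0(r-s)(t-r).$$
Hence $E(s,t):=b_0(s,t)-L_0(t-s)^2$ satisfies $E(s,t)\le E(s,r)+E(r,t)$. Subdivide both pieces in the same ratio, and repeat. This bounds $E(s,t)$ by sums $\sum_ib_0(s_i,s_{i+1})$ over partitions whose mesh tends to zero. By (3), $E(s,t)\le0$, which is the upper bound in (4).

Next, apply (A3) to $(s,t,r)$ and use this upper bound for $b_0(t,r)$. Since $L_1+(L_0+L_2)(1-q)^2=V(1-q^2)$, we get
$$b_0(s,r)+V(r-s)^2\le b_0(s,t)+V(t-s)^2.$$
By iteration the same holds with $r=s+q^k(t-s)$ for every $k$. The left side then tends to zero, which proves the lower bound in (4).

Finally, since $b(0,1)\le0$,
$$K(\theta)\le b_0(\theta,1)-b_0(\theta,0)-b_0(0,1)\le L_0(1-\theta)^2+V\theta^2+V.$$
This is the asserted bound. □

### 3.2 On convergence without joint weak continuity

The next lemma follows the scheme of [6, Theorem 25].

**Lemma 6** *Let Assumption* 1, (A1), (A5), (A6), *and* (B) *hold. Run Algorithm A or B with any choice of $z_n\in[x_n,y_n]$ such that, for some constant $c>0$,*
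$$g(z_n,x_n)\ge c\|x_n-y_n\|^2\quad\text{whenever }y_n\ne x_n.$$
*Then $x_n\to x^*=P_\Omega h(x^*)$.*

*Proof* Put $r_n:=g(z_n,x_n)/\|t_n\|$ if $y_n\ne x_n$, and $r_n:=0$ otherwise. Let $p\in\Omega$. If $y_n\neq x_n$, then (A1) gives
$$\langle t_n,x_n-p\rangle\ge g(z_n,x_n)-g(z_n,p)\ge g(z_n,x_n).$$
For Algorithm A it follows that
$$\|v_n-p\|^2\le\|x_n-p\|^2-\xi_n(2-\xi_n)r_n^2,\qquad\|v_n-x_n\|\le2r_n.$$
For Algorithm B we have $p\in C\cap D_n$ and $r_n=\operatorname{dist}(x_n,D_n)$, so
$$\|v_n-p\|^2\le\|x_n-p\|^2-\|v_n-x_n\|^2,\qquad r_n\le\|v_n-x_n\|.$$
These inequalities also hold when $y_n=x_n$. By Lemma 2(i) and Theorem 3, $\{x_n\}$ is bounded.

By (B) and convexity, the sets $\partial g(z,\cdot)(x)$ are uniformly bounded when $x$ and $z$ range over a bounded set. In particular, there is $M$ with $g(x_n,y_n)\ge-M\|x_n-y_n\|$ for all $n$. Lemma 2(ii) gives $\|x_n-y_n\|\le\overline\lambda M$. Hence $\{y_n\}$, $\{z_n\}$, and $\{t_n\}$ are bounded.

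Consider a subsequence along which $\|v_n-p\|-\|x_n-p\|\to0$ for some $p\in\Omega$. Along it, $r_n\to0$ and $v_n-x_n\to0$. Since $c\|x_n-y_n\|^2\le r_n\|t_n\|$ when $y_n\ne x_n$, we also have $x_n-y_n\to0$. For every $w\in C$, Lemma 2(ii) yields
$$g(x_n,w)\ge-M\|x_n-y_n\|+\lambda_n^{-1}\langle x_n-y_n,w-y_n\rangle\to0.$$
By (A6), every weak cluster point of this subsequence of $\{x_n\}$, and hence of $\{v_n\}$, lies in $\Omega$. Theorem 3 completes the proof. □

We can now state the convergence theorem.

**Theorem 7** *Let Assumption* 1, (A1), (A3), (A5), (A6), *and* (B) *hold. Suppose that one of the following is satisfied:*

(a) $\overline\lambda L_2<\delta$;

(b) *$g$ is monotone, $\gamma\le\max\{1/3,\,1-\sqrt{L_1/L_2}\}$, and $2\overline\lambda L_0\chi\le\delta$;*

(c) *$S_g$ is single-valued and $\overline\lambda(L_1+2L_0)\le\delta$.*

*Then Algorithms A and B converge strongly to $x^*=P_\Omega h(x^*)$. The number of trials in each line search is bounded in terms of $L_1,L_2,\overline\lambda,\rho,\gamma$ only.*

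*Proof* It suffices to find $m_0$, depending only on these constants, such that $\gamma^{m_0}$ is always accepted. Lemma 4 then allows us to apply Lemma 6 with $c=\gamma^{m_0}\rho/(2\overline\lambda)$. We use (2) and Lemma 5.

In case (a), choose $m_0$ with $\overline\lambda(L_2+L_1\gamma^{2m_0})\le\delta$.

In case (b), we may assume that (a) fails. Then $L_2\ge2L_0\chi\ge3L_0/2$, so $\sqrt{L_1/L_2}\le2/3$. Consequently $\gamma\le1-\sqrt{L_1/L_2}$, and we choose $m_0$ attaining the minimum that defines $\chi$.

In case (c), choose $m_0$ with $\gamma^{m_0}\le2L_0/(L_1+2L_0)$. □

*Remark 8* Suppose that $f$ satisfies (A5), that $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for some $\beta>0$ and all $x,y$, and that $S_f$ is $L$-Lipschitz. Let $0<\mu<2\beta/L^2$. By [6, Lemmas 11 and 12], $h:=I-\mu S_f$ is a contraction, and the limit in Theorem 7 is the unique solution of the bilevel problem.

The convergence proof uses (1) only through the inequality in Lemma 4. Testing that inequality directly removes the restriction on $\overline\lambda$. A related rule, which tests a diagonal derivative at the trial point, appears in [2].

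**Theorem 9** *Let Assumption* 1, (A1), (A3), (A5), (A6), *and* (B) *hold. In Algorithms A and B, replace* (1) *by*
$$g(z,x_n)\ge\frac{\gamma^m\rho}{2\lambda_n}\|x_n-y_n\|^2.$$
*Then both algorithms converge strongly to $x^*=P_\Omega h(x^*)$, whatever the value of $\overline\lambda$.*

*Proof* In the notation of Sect. 3.1, $g(x,z_\theta)\le\theta g(x,y)\le-\theta d^2/\lambda$. Condition (A3) for the triple $(x,z_\theta,x)$ therefore gives
$$g(z_\theta,x)\ge\theta\bigl(\lambda^{-1}-(L_1+L_2)\theta\bigr)d^2.$$
So the new test is passed whenever $\gamma^m\le\delta/(\overline\lambda(L_1+L_2))$, and Lemma 6 applies. □

### 3.3 On the sharpness of the step sizes

We return to the test (1). In all the examples we take $\lambda_n\equiv\lambda$ and $h=0$. This corresponds to $f(x,y)=\langle x,y-x\rangle$ and $\mu=1$ in Remark 8.

**Definition 10** Let $g$ satisfy (A5) and (A6), and let $0\notin\Omega$. A segment $T=\{-se:0<s\le\varepsilon\}\subset C$, where $e\ne0$ and $\varepsilon>0$, is a *trap for the step size $\lambda$* if the following hold whenever $x_n\in T$:

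- $y_n-x_n$ is a positive multiple of $e$;
- $z_n\in T$;
- every possible $t_n$ is parallel to $e$.

**Lemma 11** *Let $T$ be a trap, let $x_1\in T$, and let Assumption* 1 *hold. For Algorithm B, and for Algorithm A with all $\xi_n\le1$, we have $\{x_n\}\subset T$ and $x_n\to0\notin\Omega$.*

*Proof* Suppose that $x_n\in T$. By Lemma 4, $t_n$ is a negative multiple of $e$ and $\sigma_n\|t_n\|\le\|z_n-x_n\|$. Thus
$$P_{D_n}x_n=x_n-\sigma_nt_n\in[x_n,z_n]\subset T.$$
In both algorithms $v_n\in[x_n,z_n]$. Hence $x_{n+1}=(1-\alpha_n)v_n\in T$ and $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|$. Since $\sum_n\alpha_n=\infty$, the result follows. □

*Remark 12* One more dimension removes the restriction $\xi_n\le1$ in the examples below. Let $R$ bound the norms of the elements of $\partial g(z,\cdot)(x)$ for $x,z\in T$. On $\mathcal H\times\mathbb R$, use the set $C\times\{0\}$ and the bifunction
$$\bigl((x,r),(y,s)\bigr)\mapsto g(x,y)+R(s-r).$$
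Conditions (A1), (A3), (A5), (A6), (B), monotonicity, and single-valuedness of $S_g$ are preserved. Algorithm A acts as before, with $\xi_n$ replaced by $\xi_n\|t_n\|^2/(\|t_n\|^2+R^2)\in(0,1)$. So the proof of Lemma 11 applies to every $\{\xi_n\}\subset(0,2)$.

All our examples are finite-dimensional, so they satisfy (B) by Remark 1. The simplest one shows the mechanism.

*Example 13* Let $C=\mathcal H=\mathbb R$ and $L>0$, and put
$$g(x,y):=\begin{cases}2L(x-1)(y-x),&x<0,\\2L(x-1)(y-x)+L(y-x)_+^2,&x\ge0.\end{cases}$$
Then $g(x,y)+g(y,x)\le-L(x-y)^2$, $\Omega=\{1\}$, and (A1), (A5), (A6) hold. With $a=y-x$ and $b=z-y$, the left side of (A3) is at most $-2Lab+L(a+b)^2$. Thus (A3) holds with $L_1=L_2=L$.

If $x_n<0$, then $d:=y_n-x_n=2\lambda L(1-x_n)>0$. At a trial point $z=x_n+\theta d\ge0$,
$$g(z,x_n)-g(z,y_n)=\bigl(\lambda^{-1}-L(1+\theta^2)\bigr)d^2.$$
If $\lambda L\ge\delta$, every such point is rejected, so $[-1,0)$ is a trap. In particular, equality cannot be allowed in Theorem 7(a) when $L_1\ge L_2$.

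We now show that each of the three bounds in Theorem 7 is sharp, for arbitrary $L_1,L_2>0$.

**Theorem 14** *If $\lambda L_2>\delta$, then there are a closed convex set $C\subset\mathbb R^2$ and a bifunction $g$ on $\mathbb R^2$ that satisfy* (A1), (A3), (A5), (A6) *and have a trap for $\lambda$. Condition* (A3) *holds even with $L_1$ replaced by $0$.*

*Proof* Put $r:=\max\{\gamma,1/2\}$ and $M:=1/(1-r)\ge2$. Let $\tau(s):=1$ for $s<0$ and $\tau(s):=\min\{1,\max\{r,s\}\}$ for $s\ge0$. Define
$$k(s,t):=M\int_s^t\mathbf 1_{\{u>\tau(s)\}}\,du=M\bigl[(t-\tau(s))_+-(s-1)_+\bigr].$$
Then $k(s,\cdot)$ is convex and $|k(s,t)|\le M|t-s|$. Since $\tau$ is lower semicontinuous, $k(\cdot,t)$ is upper semicontinuous. We claim that
$$k(s,w)-k(s,t)-k(t,w)=M\int_t^w\bigl(\mathbf 1_{\{u>\tau(s)\}}-\mathbf 1_{\{u>\tau(t)\}}\bigr)du\le(w-t)^2.\tag{5}$$
If $t\ge0$, the integrand is nonpositive for $u>t$ and nonnegative for $u<t$, so the integral is nonpositive. Now let $t<0$. The integrand vanishes outside $[r,1]$, so we may assume that $w>r$. With $\bar w:=\min\{w,1\}$, the expression in (5) is at most
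$$M(\bar w-r)=1-M(1-\bar w)\le2\bar w-1\le\bar w^2\le(w-t)^2.$$
This proves (5). For negative arguments of $\tau$, we used only $r\le\tau\le1$.

Choose $\varepsilon\in(0,1)$ such that
$$\delta(1+\varepsilon^2)<\lambda L_2(1-M\varepsilon).\tag{6}$$
Write points of $\mathbb R^2$ as $x=(x',x'')$. Put $e:=(1,\varepsilon)$, $A:=2(1+\lambda L_2M)/\varepsilon$, and
$$g(x,y):=-\lambda^{-1}\langle e,y-x\rangle+L_2k(x',y'),\qquad C:=\{x:x''+A|x'|\le A+1\}.$$
Conditions (A5) and (A6) hold, and (A3) follows from (5).

Let $p:=(0,A+1)$ and $x\in C\setminus\{p\}$. Then $\ell:=A+1-x''$ is positive and $\ell\ge A|x'|$. Therefore
$$\lambda g(x,p)\le(1+\lambda L_2M)|x'|-\varepsilon\ell\le-\varepsilon\ell/2,$$
and similarly $\lambda g(p,x)\ge\varepsilon\ell/2$. Hence $\Omega=\{p\}$ and (A1) holds.

The set $C$ contains $[-e,e]$. Let $x_n=-se$ with $0<s\le\varepsilon$. Since
$$g(x_n,y)=-\lambda^{-1}\langle e,y-x_n\rangle+L_2M(y'-1)_+,$$
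we have $y_n=x_n+e$. A trial point has the form $z=(\theta-s)e$ with $\theta\le\gamma$. If $\theta\ge s$, then $\tau(z')=r$, and (6) gives
$$g(z,x_n)-g(z,y_n)=\frac{\|e\|^2}\lambda-L_2(1-Ms)<\frac\rho{2\lambda}\|e\|^2.$$
So $z_n\in T:=\{-ue:0<u\le\varepsilon\}$. Moreover, $t_n=-e/\lambda$. Thus $T$ is a trap. □

**Theorem 15** *If $\lambda\min\{L_2,2L_0\chi\}>\delta$, then there is a monotone bifunction $g$ on $\mathbb R$ that satisfies* (A1), (A3), (A5), (A6) *and has a trap for $\lambda$, with $C=(-\infty,1]$.*

*Proof* Replacing $L_1$ by $\min\{L_1,L_2\}$ does not change $\kappa:=\min\{L_2,2L_0\chi\}$, because $\chi\ge3/4$. So we assume that $L_1\le L_2$. Put $c(x):=0$ for $x<0$, $c(1):=2L_0$, and
$$c(x):=\min\Bigl\{2L_0,\Bigl(\sqrt{L_1}+\frac{\sqrt{L_2}-\sqrt{L_1}}{1-x}\Bigr)^2\Bigr\}\qquad(0\le x<1).$$
The function $c$ is nondecreasing and upper semicontinuous, and $L_0\le c(0)\le L_2$. For $x,y\in C$, define
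$$g(x,y):=(2L_0x-\lambda^{-1})(y-x)+c(x)(y-x)_+^2.$$
For $x<y$ we have $g(x,y)+g(y,x)=(c(x)-2L_0)(y-x)^2\le0$. So $g$ is monotone on $C$, and (A1) holds. The only point of $\Omega$ is $\min\{1,1/(2\lambda L_0)\}>0$.

We verify (A3) on $C$. With $a=y-x$ and $b=z-y$, its left side is
$$\Delta=-2L_0ab+c(x)\bigl[(a+b)_+^2-a_+^2\bigr]-c(y)b_+^2.$$
Recall that $2L_0|ab|\le L_1a^2+L_2b^2$.

*Case 1: $b\le0$ or $a+b\le0$.* The bracket is nonpositive, so $\Delta\le2L_0|ab|$.

*Case 2: $a\ge0$ and $b>0$.* Since $c(y)\ge c(x)$, we get $\Delta\le2(c(x)-L_0)ab\le2L_0ab$.

*Case 3: $a<0<a+b$*, that is, $y<x<z\le1$. Put
$$Q:=\sqrt{L_1}\,a+\sqrt{L_2}\,b=\sqrt{L_1}(z-x)+(\sqrt{L_2}-\sqrt{L_1})(z-y).$$
Then $Q\ge\sqrt{L_2}(z-x)$, and (A3) is equivalent to
$$c(x)(z-x)^2\le Q^2+c(y)b^2.$$
If $x<0$, this holds because $c(x)\le c(0)\le L_2$. If $y\ge0$, the right side is at least $(L_2+L_0)(z-x)^2\ge2L_0(z-x)^2$. If $y<0\le x$, then $z-y\ge z\ge(z-x)/(1-x)$, and so $Q^2\ge c(x)(z-x)^2$.

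With $\pi x:=\min\{x,1\}$, extend $g$ to $\mathbb R\times\mathbb R$ by
$$g(\pi x,\pi y)+10L_0\bigl[(y-1)_+-(x-1)_+\bigr].$$
Since $\pi$ is nonexpansive, the extension is monotone and satisfies (A3) and (A6). It satisfies (A5) because the slopes of $g(x,\cdot)$ on $C$ do not exceed $10L_0$.

If $x_n=x<0$, then $y_n=y:=\min\{1,1+(1-2\lambda L_0)x\}$, which tends to $1$ as $x\uparrow0$. Consider a trial point $z=x+\theta(y-x)\ge0$, where $\theta=\gamma^m$. Then $z\in[0,\gamma]$ and
$$g(z,x)-g(z,y)-\frac\rho{2\lambda}(y-x)^2=\Bigl(\frac1\lambda-2L_0z\Bigr)(y-x)-c(z)(y-z)^2-\frac\rho{2\lambda}(y-x)^2.$$
As $x\uparrow0$, we have $z-\theta\to0$ uniformly in $m$, and $c$ is uniformly continuous on $[0,\gamma]$. So the right side equals
$$\frac\delta\lambda-\bigl(2L_0\theta+c(\theta)(1-\theta)^2\bigr)+o(1),$$
uniformly over these trial points. By the definition of $c$,
$$2L_0\theta+c(\theta)(1-\theta)^2=\min\{2L_0(1-\theta+\theta^2),\,L_2+L_1\theta^2\}\ge\kappa>\frac\delta\lambda.$$
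Hence, for some $\varepsilon>0$, every nonnegative trial point is rejected whenever $x\in[-\varepsilon,0)$. This interval is a trap. □

**Theorem 16** *If $\lambda(1-\gamma)\min\{L_2,L_1+2L_0\}>\delta$, then there is a bifunction $g$ on $C=\mathbb R$ that satisfies* (A1), (A3), (A5), (A6) *and has a trap for $\lambda$. Each $g(x,\cdot)$ is continuously differentiable, and $S_g$ is affine.*

*Proof* Replacing $L_1$ by $\min\{L_1,(\sqrt2-1)^2L_2\}$ does not change $\kappa:=\min\{L_2,L_1+2L_0\}$. So, with $V:=L_0+L_1$, we may assume that $\kappa=L_0+V\le L_2$. In particular, $L_1\le L_2$. Define
$$q_x(t):=\begin{cases}L_0t_-^2-Vt_+^2,&x<0,\\L_0t^2,&x\ge0,\end{cases}\qquad g(x,y):=V(y-1)^2-V(x-1)^2+q_x(y-x).$$
The function $Vt^2+q_x(t)$ equals $\kappa t_-^2$ for $x<0$ and $\kappa t^2$ for $x\ge0$. This gives (A5), (A6), and the differentiability, with $S_g(x)=2V(x-1)$. Thus $\Omega=\{1\}$. Since $g(x,1)\le-L_1(x-1)^2$, condition (A1) holds.

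With $a=y-x$ and $b=z-y$, the left side of (A3) is $\Delta=q_x(a+b)-q_x(a)-q_y(b)$.

*Case 1: $x\ge0$.* If $y\ge0$ or $b\le0$, then $\Delta=2L_0ab$. Otherwise $a<0<b$, and $\Delta=2L_0ab+\kappa b^2\le L_2b^2$.

*Case 2: $x<0$.* Since $q_y\ge q_x$, it suffices to bound $\Delta':=q_x(a+b)-q_x(a)-q_x(b)$. If $a,b\ge0$, then $\Delta'\le0$. If $a,b\le0$, then $\Delta'=2L_0ab$. Otherwise $\{a,b\}=\{r,-s\}$ with $r,s>0$. If $r<s$, then
$$\Delta'=\kappa r^2-2L_0rs\le L_1r^2\le L_1a^2.$$
If $r\ge s$, then the identity $V^2=L_1(L_2+\kappa)$ gives
$$\Delta'=2Vrs-\kappa s^2\le L_1r^2+L_2s^2\le L_1s^2+L_2r^2.$$
This proves (A3) for either assignment of $a$ and $b$.

If $x_n<0$, then $d:=y_n-x_n=2\lambda V(1-x_n)>0$. At a trial point $z=x_n+\theta d\ge0$,
$$g(z,x_n)-g(z,y_n)=\bigl(\lambda^{-1}-\kappa+2L_0\theta\bigr)d^2\le\bigl(\lambda^{-1}-(1-\gamma)\kappa\bigr)d^2<\frac\rho{2\lambda}d^2.$$
So $[-1,0)$ is a trap. □

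These bifunctions are discontinuous in the first variable, as [6, Theorems 25 and 28] force them to be. The thresholds nevertheless matter for continuous bifunctions.

**Corollary 17** *In the setting of Theorem 14, 15, or 16, let $\{x_n\}$ be a sequence as in Lemma 11. For every $N$, there is a bifunction $g_N$ that satisfies* (A1), (A3)–(A6), *has the same set $\Omega$, and generates the same points $x_1,\dots,x_N$. It is monotone in the setting of Theorem 15, and $S_{g_N}=S_g$ in the setting of Theorem 16.*

*Proof* We alter $g(x,\cdot)$ only when the first coordinate of $x$ lies in $(-\eta,0)$, where $0<\eta<1$.

In Theorems 14 and 15, interpolate $\tau$, respectively $c$, linearly on $[-\eta,0]$. The verifications of (A1), (A3), (A5), of the set $\Omega$, and, in Theorem 15, of monotonicity are unchanged.

In Theorem 16, replace $q_x$ by $\eta^{-1}\int_0^\eta q_{x+u}\,du$. The inequality for $\Delta$ is preserved by translation and averaging. Convexity, the formula for $S_g$, and the bound for $g(x,1)$ are also preserved.

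The resulting bifunctions are jointly continuous. The first $N$ iterations evaluate $g(x,\cdot)$ at only finitely many points $x$. For small $\eta$, none of these points is affected. □

*Remark 18* The results above compare with [6] as follows.

(a) Condition (A4) in [6, Theorems 25, 26, and 28] cannot be replaced by (A6), even if (A3) is added. Example 13 with $L\ge\delta/\lambda$ gives a counterexample for any constant step size. Theorem 7 allows this replacement, for bifunctions satisfying (A3) and (B), up to the sharp bounds on $\overline\lambda$.

(b) Let $L_1\le L_2$ and $\rho>1$, and choose $\lambda$ with $\delta/L_2<\lambda<1/(2L_2)$. On the problem of Theorem 14, the Halpern–Korpelevič algorithm converges to the solution by [6, Theorem 15]. The line search algorithms with the same step size converge to a wrong point when started in the trap.

(c) Each trap above has positive distance from $\Omega$. By Corollary 17, for these step sizes the convergence in [6, Theorems 25 and 28] admits no rate depending only on $L_1,L_2,C,\Omega,x_1$, and the parameters of the algorithm.

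## 4 Conclusion

For bifunctions that satisfy the hypotheses of the Halpern–Korpelevič theorem of [6] and are bounded on bounded sets, the line search algorithms have the critical step size $(1-\rho/2)/L_2$. We also found the sharp threshold for monotone bifunctions when $\gamma\le\max\{1/3,1-\sqrt{L_1/L_2}\}$, and the sharp threshold uniform in $\gamma$ when the diagonal subdifferential is single-valued. The relaxed test of Theorem 9 needs no knowledge of $L_1$ or $L_2$ on the whole class.

We have not determined the monotone threshold for all larger $\gamma$, or the threshold for each fixed $\gamma$ in the single-valued case. The behavior at the endpoint $\overline\lambda L_2=1-\rho/2$ also remains undecided in general when $L_1<L_2$.
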